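\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the approximation of the vacuum of gapless, inhomogeneous and convex lattice fields by finite lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

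\maketitle

\begin{abstract}
We construct the vacuum of an interacting lattice field from finite parts of the lattice, with no spectral gap and no symmetry of the background. The lattice has polynomial growth, $D$ is any bounded matrix of finite range, and the potential is a sum of uniformly convex functions of the entries of $D\phi$, with bounded second and third derivatives. Ground states with convex boundary conditions converge, on the algebra generated by $D\phi$ and the momenta, if and only if the expectations of $D\phi$ converge, and these expectations determine the limit. For even potentials and even convex boundary conditions the limit always exists, does not depend on the boundary conditions and is approached at a power rate. On a tree, convergence can fail even with a gap.
\end{abstract}

\section{Introduction}

A quantum field on an infinite lattice has many inequivalent representations. On an inhomogeneous background there is no symmetry with which to select the physical one. Werpachowski~\cite{werpachowski}, following a programme of Kijowski, proposed to select it as the limit of the ground states of finite lattices. This is a good definition if the limit exists and does not remember the boundary conditions.

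For a free field with the potential $\frac12\ip{\phi}{W\phi}$ the ground state is Gaussian, and the question reduces to the convergence of the matrix elements of $W_\Lambda^{\pm1/2}$, where $W_\Lambda$ is a finite part of $W$ with a boundary term. It is proved in~\cite{werpachowski} that the elements of $W_\Lambda^\alpha$ converge for every sparse, bounded $W\ge0$ and every bounded boundary term which preserves the lower spectral bound. A gap is needed there only for $\alpha<0$.

We consider the same question for the interacting Hamiltonian
\begin{equation}
\label{eq:H}
\frac12\sum_x\abs{\hat\pi_x}^2+\sum_x V_x\big((D\hat\phi)_x\big)\ ,
\end{equation}
where $D$ is a bounded matrix of finite range and the $V_x$ are uniformly convex, with bounded second and third derivatives. The free field with $W=D^*D$ is the case $V_x(z)=\frac12\abs{z}^2$. The anharmonicity need not be small, and nothing is assumed about the spectrum of $W$ near zero. We prove that, on a lattice of polynomial growth, a distant convex boundary condition can affect the vacuum only through its one-point function. For even potentials and boundary conditions this function vanishes, so the construction succeeds. We also show that the hypotheses which suffice in~\cite{werpachowski}, sparsity and a gap, do not suffice once the field interacts.

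Earlier results on the independence of boundary conditions use structure which~\eqref{eq:H} lacks. The usual proof that distant perturbations do not affect a ground state needs a spectral gap~\cite{bmns}. The uniqueness theorems for quantum anharmonic crystals in~\cite{akkr,kozitsky} concern positive temperatures and oscillators confined by on-site potentials. For massless classical gradient fields with a convex potential, Funaki and Spohn~\cite{funaki} proved that a translation invariant, ergodic Gibbs state is determined by its mean gradient. Cotar and K\"ulske~\cite{cotar} extended this to stationary random backgrounds. Theorem~\ref{thm:limit} below is a counterpart of these results for quantum ground states, without any stationarity. For scalar, uniformly elliptic gradient fields one can also compare boundary conditions by means of the De Giorgi--Nash--Moser theory, as in~\cite{armstrong,miller}. That theory is not available for a general $D$, which may describe a vector field, a gauge field or degenerate couplings. Indeed, in our generality the conclusion is false at positive temperature, already for a free field (Section~\ref{sec:accuracy}).

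As in~\cite{funaki}, we couple two systems through their Langevin dynamics. Their difference is a power series in random operators. These are strict contractions in $\ell^2$, but the boundary term is small only in $\ell^p$ with large $p$, where they need not be bounded. The main step is to find a norm in which both properties hold. It contains a weighted Schatten norm of the derivative with respect to the noise. Convergence in this norm is proved by improving a growth rate, an idea which comes from the non-commutative versions of Wiener's lemma~\cite{barnes,jaffard}. The use of a weak and a strong norm resembles~\cite{keller}, and estimates through derivatives with respect to the randomness are familiar in homogenization~\cite{gloria}.

\section{Main result}

Let $X$ be a countable metric space with a fixed origin, and let $B_R$ be the closed ball of radius $R$ around the origin. The field has values $\phi_x\in\R^k$, and $D$ is a real matrix with blocks $D_{xy}$ of size $k'\times k$. We assume that, for some $d\ge1$, $M\ge\max(k,k')$ and $0<\lambda<1$:
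\begin{enumerate}
\item every ball of radius $r$ in $X$ has at most $M(1+r)^d$ points,
\item $\norm{D}\le M$ on $\ell^2$, and $D_{xy}=0$ for $\dist(x,y)>1$,
\item $V_x\in C^3(\R^{k'})$, $\lambda\le V_x''\le1$ and $\norm{V_x'''}\le M$.
\end{enumerate}
Any finite range and any upper bound for $V_x''$ are reduced to $1$ by rescaling the metric and $D$.

An \emph{$R$-section} of~\eqref{eq:H} is a Hamiltonian $H=\frac12\abs{\hat\pi}^2+U(\hat\phi)$ on a finite lattice $\Lambda\supset B_{R+1}$, with
\begin{equation}
\label{eq:U}
U(\phi)=\sum_{x\in B_R}V_x\big((D\phi)_x\big)+\ip{J}{\phi}+Q(\phi)\ .
\end{equation}
Here $J$ is any external source. The boundary condition $Q$ is any finite convex function which does not depend on $\phi_x$ for $x\in B_{R-1}$. It may be non-local, and no bound on it is required. We allow zero modes: $U$ is assumed to be invariant under the translations by a linear subspace $Z$, possibly $\{0\}$, and to tend to $+\infty$ at infinity in $Z^\perp$. By strict convexity, $(D\phi)_x=0$ for $\phi\in Z$ and $x\in B_R$. An $R$-section is also an $R'$-section for $R'<R$.

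Let $\Psi$ be the positive, normalized ground state in $L^2(Z^\perp)$, extended to a $Z$-invariant function. The \emph{vacuum} and the \emph{mean field} of the section are
\[
\omega(f,g):=\int_{Z^\perp}e^{i\ip{f}{D\phi}}\,\Psi(\phi)\Psi(\phi+g)\dd\phi\ ,\qquad
\mu_x:=\int_{Z^\perp}(D\phi)_x\,\Psi(\phi)^2\dd\phi\ ,
\]
for real $f,g$ supported in $B_R$ and $x\in B_R$. Thus $\omega(f,g)$ is the expectation of the Weyl operator $e^{i\ip{f}{D\hat\phi}}e^{i\ip{g}{\hat\pi}}$.

\begin{theorem}
\label{thm:main}
Assume conditions 1--3. Let $\gamma=c\lambda$, where $c>0$ is a suitable absolute constant, and let $p=d/\gamma$. Let $\ell\ge1$ and $R\ge2\ell+2$. For any two $R$-sections, with vacua $\omega,\tilde\omega$ and mean fields $\mu,\tilde\mu$, and for all $f,g$ supported in $B_\ell$ with $\abs{f},\abs{g}\le\ell$,
\begin{equation}
\label{eq:main}
\abs{\omega(f,g)-\tilde\omega(f,g)}\le C_\ell\left[R^{-\gamma}+\Big(\sum_{x\in B_R}\abs{\mu_x-\tilde\mu_x}^p\Big)^{1/p}\right]\ .
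\end{equation}
The constant $C_\ell$ depends only on $\ell$, $\lambda$, $M$ and $d$.
\end{theorem}

The two sections may have different lattices, boundary conditions and sources. The next theorem describes all their limits. A \emph{Dirichlet section} is obtained from~\eqref{eq:H} by setting $\phi=0$ outside $\Lambda$ and dropping the constant terms.

\begin{theorem}
\label{thm:limit}
Assume conditions 1--3, and consider a sequence of $R_n$-sections with $R_n\to\infty$.
\begin{enumerate}
\item[(a)] The vacua $\omega_n(f,g)$ converge for all finitely supported $f,g$ if and only if the mean fields converge at every site. The limit is a regular state of the Weyl algebra and is determined by the limit $\mu$ of the mean fields. The fields $\mu$ which occur, when all sources and boundary conditions are allowed, are exactly the fields $D\bar\phi$ with $\bar\phi\in(\R^k)^X$.
\item[(b)] If the $V_x$ are even, then all sequences with $J=0$ and even $Q$ converge to one and the same state, with an error $O(R_n^{-\gamma})$ for fixed $f,g$.
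\item[(c)] Suppose that the $V_x$ are even and that $W=D^*D$ satisfies $\ip{h}{W^{-1/2}h}<\infty$ for all finitely supported $h$. Then for the Dirichlet sections the expectations of $e^{i\ip{h}{\hat\phi}}e^{i\ip{g}{\hat\pi}}$ also converge, for all finitely supported $h,g$.
\end{enumerate}
\end{theorem}

The required representation of the field operators is the GNS representation of the limit state. The growth condition cannot be omitted:

\begin{theorem}
\label{thm:tree}
On a tree of bounded degree there is a Hamiltonian~\eqref{eq:H} which satisfies conditions 2 and 3, with $k=1$, even $V_x$ and $\inf\sigma(D^*D)>0$, and has the following property. Its Dirichlet sections on the balls around the root all have a spectral gap at least $1$, but their vacua do not converge.
\end{theorem}

\section{Physical examples}

Let $v(z)=\frac\lambda2z^2+(1-\lambda)\sqrt{1+z^2}$. A massless, self-interacting scalar field on a static, inhomogeneous background is described by
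\[
\sum_{x\in\mathbb{Z}^d}\frac{\hat p_x^2}{2\varrho_x}+\sum_{\abs{x-y}=1}v\big(c_{xy}(\hat\varphi_x-\hat\varphi_y)\big)\ .
\]
After the substitution $\phi_x=\varrho_x^{1/2}\varphi_x$, conditions 1--3 hold for arbitrary coefficients $\varrho_x\ge1$ and $0\le c_{xy}\le1$. The local speed of propagation may come arbitrarily close to zero, or vanish. By Theorem~\ref{thm:limit}(b), the Dirichlet, Neumann and periodic boundary conditions give the same vacuum, for every choice of the coefficients.

For non-compact, non-linear lattice electrodynamics, let $\phi$ be the vector potential on the links and $D$ the lattice curl with bounded weights. The potential is the sum of $v$ over the plaquettes. With free boundary conditions $Z$ contains the gauge transformations, and the $Z$-invariance of $\Psi$ includes Gauss's law. The limit is a state of the electric and magnetic fields.

Elastic crystals with vector displacements, and membranes, for which $D$ is the lattice Laplacian, are covered in the same way.

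\section{Proof of Theorem~\ref{thm:main}}

The letter $C$ denotes constants which depend only on $\lambda$, $M$ and $d$. A tilde marks the objects which belong to the second section.

\subsection{Regularization}

We may suppose that both sections have the same lattice $\Lambda$, since additional sites can be included as zero modes. We replace $U$ by $U_\eps=U+\frac12\eps^2\abs{\phi}^2$, with $0<\eps\le1$, and the ground state by the thermal state at an inverse temperature
\[
\beta\ge\max(R,1/\eps)\ .
\]
We also suppose that $Q$ has a Lipschitz gradient. None of our bounds depends on its Lipschitz constant, on $\eps$ or on $\beta$. These regularizations are removed at the end.

Let $\T=\R/\beta\mathbb{Z}$ be the circle of imaginary time. We write $\abs{\tau}$ for the distance from $0$, $\langle\tau\rangle=1+\abs\tau$, $\partial=\partial/\partial\tau$, and $\nu\in2\pi\mathbb{Z}/\beta$ for the frequencies. The symbol $\ev$ denotes evaluation at $\tau=0$.

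In this section we keep only the rows $x\in B_R$ of $D$, and $W=D^*D$ is the resulting matrix on $\Lambda$. For a loop $\phi:\T\to(\R^k)^\Lambda$ put
\[
(\cD\phi)_x(\tau):=\big((D\phi(\tau))_x\,,\ \phi_x(\tau+1)-\phi_x(\tau)\big)\ ,\quad x\in B_R\ .
\]
The second component will give access to the momenta. The operator $\cD$ has values in $\cL:=L^2(\T;(\R^{k'+k})^{B_R})$. For $\eps\le m\le1$ define
\[
G_m:=(-\partial^2+W+m^2)^{-1}\ ,\qquad K_m:=\cD G_m\cD^*\ ,
\]
and write $G=G_\eps$, $K=K_\eps$. Since $\abs{e^{i\nu}-1}\le\abs\nu$, we have $\cD^*\cD\le-\partial^2+W$. Hence
\begin{equation}
\label{eq:contr}
\lVert\cD G_m^{1/2}\rVert\le1\ ,\qquad 0\le K_m\le1\ .
\end{equation}

\subsection{The free propagator}

The first lemma concerns only the time direction. It uses Stein's method~\cite{stein} for power weights.

\begin{lemma}
\label{lem:power}
Let $a=2c\lambda$, where $c\le1/16$ is a sufficiently small absolute constant, and let $\theta(\tau)=\langle\tau\rangle^{-a}$. For $\eps\le m\le\bar m\le1$ and $j=1,2$,
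\begin{gather}
\label{eq:Kw}
\lVert\theta^jK_m\theta^{-j}\rVert\le1+\lambda/2\ ,\qquad\lVert\ev K_m\theta^{-2}\rVert\le C\ ,\\
\label{eq:Lw}
\lVert\theta^2(K_m-K_{\bar m})\theta^{-1}\rVert+\lVert\ev(K_m-K_{\bar m})\theta^{-1}\rVert\le C\bar m^a\ .
\end{gather}
\end{lemma}

\begin{proof}
The operator $(-\partial^2+y^2)^{-1}$ is the convolution with
\[
h_y(\tau)=\frac{\cosh y(\beta/2-\abs\tau)}{2y\sinh(y\beta/2)}\ .
\]
This function is positive, decreases in $\abs\tau$ and has the integral $y^{-2}$. Therefore $y^2h_y(\tau)\le1/(2\abs\tau)$. Moreover $\abs{h_y'}\le\min(1/2,\,yh_y)$, $h_y''=y^2h_y$ away from $0$, and
\begin{equation}
\label{eq:sum}
\frac1\beta\sum_\nu\frac{y^2}{y^2+\nu^2}=y^2h_y(0)\le\frac y2+\frac1\beta\ .
\end{equation}
The four blocks of the convolution kernel $K_m(\tau)$ are bounded in norm by the suprema, over $y^2\in\sigma(W+m^2)$, of
\[
y^2h_y(\tau)\ ,\quad y\abs{h_y(\tau\pm1)-h_y(\tau)}\ ,\quad\abs{h_y(\tau+1)-2h_y(\tau)+h_y(\tau-1)}\ .
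\]
The last two expressions are at most $1$, and at most $1/(2\abs\tau-2)$ for $\abs\tau>1$. Thus
\begin{equation}
\label{eq:kernel}
\norm{K_m(\tau)}\le\min(C,\,4/\abs\tau)\ .
\end{equation}
The difference $L=K_m-K_{\bar m}=(\bar m^2-m^2)\cD G_m^{1/2}G_{\bar m}G_m^{1/2}\cD^*$ has norm at most $\bar m^2/(\bar m^2+\nu^2)$ at the frequency $\nu$. By~\eqref{eq:sum}, $\norm{L(\tau)}\le2\bar m$. Together with~\eqref{eq:kernel} this gives
\[
\norm{L(\tau)}\le C\bar m^a\langle\tau\rangle^{a-1}\ .
\]
The two bounds which contain $\ev$ now follow from the Cauchy--Schwarz inequality, because $\int\langle\tau\rangle^{4a-2}\dd\tau\le C$.

Put $t=\langle\tau\rangle$ and $t'=\langle\tau'\rangle$, so that $\abs{\tau-\tau'}\ge\abs{t-t'}$. The kernels of $\theta^jK_m\theta^{-j}-K_m$ and of $\theta^2L\theta^{-1}$ are bounded by
\[
4\,\frac{\abs{(t'/t)^{ja}-1}}{\abs{t-t'}}\qquad\text{and}\qquad C\bar m^a\,t^{-2a}\abs{t-t'}^{a-1}t'^{\,a}\ .
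\]
A non-negative kernel $q(t,t')$, homogeneous of degree $-1$, has the norm $\int_0^\infty q(1,t)t^{-1/2}\dd t$ on $L^2(0,\infty)$~\cite[Theorem~319]{hlp}. The map $\tau\mapsto t$ is two-to-one, which costs a factor $2$. For the second kernel the integral is at most $C\bar m^a$. For the first it is at most an absolute constant times $a$, since $\abs{t^{ja}-1}\le2a\abs{\log t}\max(1,t^{1/4})$. In view of~\eqref{eq:contr}, it remains to take $c$ small.
\end{proof}

From now on $a=2\gamma$ and $p=2d/a$ are fixed, and $r:=1-\lambda/2$. Note that $(1-\lambda)(1+\lambda/2)\le r$ and $\int\theta^p\dd\tau\le C$. The second lemma is an estimate of the Combes--Thomas type~\cite{combes}.

\begin{lemma}
\label{lem:exp}
There is $\kappa>0$, depending only on $\lambda,M,d$, such that for $\eps\le m\le1$, $x_0\in B_R$ and $\rho(x,\tau)=\exp[-\kappa m(\dist(x,x_0)+\abs\tau)]$,
\[
\lVert\rho K_m\rho^{-1}\rVert\le1+\lambda/2\ ,\qquad\abs{(K_mv)_{x_0}(0)}\le Cm^{-1}\norm{\rho v}_{\cL}\ .
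\]
\end{lemma}

\begin{proof}
Let $Ay=(\partial y,Dy,my)$, so that $A^*A=G_m^{-1}$. For $\kappa\le1$, conjugation by $\rho^{\pm1}$ changes $A$ and $\cD$ by operators of norm at most $C\kappa m$. Put $y=\rho G_m\cD^*v$ and test the equation $A^*A\rho^{-1}y=\cD^*v$ with $\rho y$:
\[
\ip{\rho^{-1}A\rho\,y}{\rho A\rho^{-1}y}=\ip{\rho^{-1}\cD\rho\,y}{\rho v}\ .
\]
Both $m\norm y$ and $\norm{\cD y}$ are at most $\norm{Ay}$. For small $\kappa$ it follows that $\norm{Ay}\le(1+C\kappa)\norm{\rho v}$. Since $\rho K_mv=\rho\cD\rho^{-1}y$, we obtain the first claim. The second follows from $\sup_\tau\abs{y(\tau)}\le C\norm{y}_{H^1}\le Cm^{-1}\norm{Ay}$.
\end{proof}

\subsection{Coupling of the two sections}

By the Feynman--Kac formula, the thermal state corresponds to the probability measure on loops proportional to
\begin{equation}
\label{eq:FK}
\exp\Big(-\int_\T\big[U(\phi)-\tfrac12\abs{D\phi}^2\big]\dd\tau\Big)\,\mathcal N(0,G)(\mathrm d\phi)\ .
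\end{equation}
Let $\cH$ be the space of $H^1$ loops with the norm $\lVert G^{-1/2}\phi\rVert$. Let $\mathsf B(s)$, $s\in\R$, be a cylindrical Brownian motion in $\cH$. Its white noise has the Cameron--Martin space $\fH=L^2(\R;\cH)$. The process $\xi(s)=\sqrt2\int_{-\infty}^se^{s'-s}\dd\mathsf B(s')$ has the marginal law $\mathcal N(0,G)$.

Define $F_x(z,z')=(z-V_x'(z),0)$ on $\R^{k'}\times\R^k$. Then $0\le F_x'\le1-\lambda$. The Langevin equation of~\eqref{eq:FK} in the metric of $\cH$ reads
\begin{equation}
\label{eq:Lang}
\begin{split}
\phi(s)&=\xi(s)+\int_{-\infty}^se^{s'-s}\mathcal A(\phi(s'))\dd s'\ ,\\
\mathcal A(\phi)&:=G\big[\cD^*F(\cD\phi)-J-Q'(\phi)\big]\ .
\end{split}
\end{equation}
The map $\mathcal A$ is Lipschitz from $L^2$ to $\cH$. By~\eqref{eq:contr} and the convexity of $Q$,
\begin{equation}
\label{eq:mono}
\ip{\mathcal A(\phi+y)-\mathcal A(\phi)}{y}_{\cH}\le(1-\lambda)\norm{y}_{\cH}^2\ .
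\end{equation}
The differential equation for $\phi-\xi$ therefore contracts distances in $\cH$ at the rate $\lambda$. Its solutions started from $0$ at a time $s_0\to-\infty$ converge to a solution of~\eqref{eq:Lang} which is stationary in $s$. The law of $\phi(s)$ is~\eqref{eq:FK}. Indeed, projecting $G$ and $\xi$ onto finitely many frequencies gives an ordinary Langevin diffusion, and the projection is removed by~\eqref{eq:mono} in the equation and by dominated convergence in the measure; see also~\cite{hairer}.

We call a function of the noise \emph{$A$-Lipschitz} if a shift of the noise by $h\in\fH$ changes it by at most $A\norm{h}_{\fH}$. We write $\nabla$ for the Malliavin derivative, $\mathbb D^{1,p}$ for the Gaussian Sobolev space, and $PY=Y-\E Y$. The following facts are standard~\cite{bogachev,pisier}. A real, measurable, $A$-Lipschitz $Y$ belongs to $\mathbb D^{1,p}$, and
\begin{equation}
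\label{eq:conc}
\norm{\nabla Y}_{\fH}\le A\ \text{ a.s.}\ ,\qquad\E\,e^{tPY}\le e^{t^2A^2/2}\ .
\end{equation}
Every $Y\in\mathbb D^{1,p}$ satisfies the Poincar\'e inequality
\begin{equation}
\label{eq:Poin0}
\E\abs{PY}^p\le C\,\E\norm{\nabla Y}_{\fH}^p\ .
\end{equation}

By~\eqref{eq:mono}, a shift by $h$ changes $\phi(s)$ by an element of $\cH$ of norm at most $\sqrt2\int_{-\infty}^se^{\lambda(s'-s)}\norm{h(s')}_{\cH}\dd s'$. Hence
\begin{equation}
\label{eq:Lip}
\phi(s)\ \text{is $\lambda^{-1/2}$-Lipschitz in the norm of }\cH\ .
\end{equation}
Put $u(s)=\cD\phi(s)$. The map $\cD:\cH\to H^1$ has norm at most $C$, so $u(s)$ is $C$-Lipschitz in the norm of $H^1$. Applying~\eqref{eq:conc} to a countable dense set of linear functionals, we get
\begin{equation}
\label{eq:gradu}
\lVert(1-\partial^2)^{1/2}\nabla u(s)\rVert_{\fH\to\cL}\le C\quad\text{a.s.}
\end{equation}

We solve~\eqref{eq:Lang} for both sections with the same noise. Then
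\begin{equation}
\label{eq:b}
F(u)-F(\tilde u)=b\,(u-\tilde u)\ ,\qquad b(s):=\int_0^1F'\big(tu(s)+(1-t)\tilde u(s)\big)\dd t\ .
\end{equation}
Here $b(s)$ is a random operator of multiplication by matrices $b_x(s,\tau)$ of norm at most $1-\lambda$.

\subsection{The norm}

Rotations of $\T$ act on the noise and preserve its law. A \emph{stationary field} is a family $w_x(\tau)\in\R^{k'+k}$, $x\in B_R$, in which $w_x(0)\in\mathbb D^{1,p}$ and $w_x(\tau)$ is obtained from $w_x(0)$ by rotating the noise by $\tau$. The fields $u(s)$ and $\tilde u(s)$ are stationary. The operators $P$, $K_m$ and $b(s)$ preserve this class.

We regard $\nabla w$ as a random operator from $\fH$ to $\cL$. For a random operator $N$ let $[N]=(\E\norm{N}_{\fS_p}^p)^{1/p}$, where $\fS_p$ is the Schatten class. Define
\[
\abs{w}_p:=\Big(\sum_{x\in B_R}\E\abs{w_x(0)}^p\Big)^{1/p}\ ,\qquad\tn{w}:=\abs{w}_p+[\theta^2\nabla w]\ .
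\]
These quantities are finite, because the $\fS_p$ norm is bounded by the Hilbert--Schmidt norm.

Two inequalities connect the two parts of $\tn w$. First, Jensen's inequality gives $\sum_i\norm{N^*e_i}^p\le\norm{N}_{\fS_p}^p$ for every orthonormal family $e_i$. So~\eqref{eq:Poin0} implies
\begin{equation}
\label{eq:Poin}
\abs{Pw}_p\le C\,[\nabla(\ev w)]\ .
\end{equation}
Second, for $b=b(s)$ we have
\begin{equation}
\label{eq:Leib}
\nabla(bw)=b\nabla w+\Gamma(w)\ ,\qquad[\theta\,\Gamma(w)]\le C\abs{w}_p\ .
\end{equation}
To see this, recall the Kato--Seiler--Simon inequality on $L^2(\T)$:
\begin{equation}
\label{eq:KSS}
\norm{v(\tau)\,\chi(-i\partial)}_{\fS_q}^q\le\int_\T\abs{v}^q\dd\tau\cdot\frac1\beta\sum_\nu\abs{\chi(\nu)}^q\ ,\quad q\ge2\ .
\end{equation}
It follows by interpolation between $q=2$ and $q=\infty$, as in~\cite[Theorem~4.1]{simon}. By the chain rule, $\Gamma(w)=v\nabla u+\tilde v\nabla\tilde u$, where $v$ and $\tilde v$ multiply by matrices of norm at most $C\abs{w_x(\tau)}$. This uses the bound on $V'''$. We apply~\eqref{eq:gradu}, and then~\eqref{eq:KSS} at each site with $\chi(\nu)=(1+\nu^2)^{-1/2}$. The result is
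\[
\norm{\theta\,\Gamma(w)}_{\fS_p}^p\le C\sum_x\int_\T\theta^p\abs{w_x(\tau)}^p\dd\tau\ .
\]
By stationarity, the expectation of the right side is at most $C\abs{w}_p^p$, which proves~\eqref{eq:Leib}.

The weight in~\eqref{eq:Leib} is $\theta$, whereas the norm requires only $\theta^2$. This margin allows us to use~\eqref{eq:Lw}.

\subsection{Convergence of the power series}

\begin{lemma}
\label{lem:series}
Let $\eps\le m\le1$, $s_1,\dots,s_n\in\R$ and $T_j=PK_mb(s_j)$. Every stationary field $w_0$ satisfies
\[
\tn{T_n\cdots T_1w_0}\le C(1-\lambda/4)^n\,\tn{w_0}\ .
\]
\end{lemma}

\begin{proof}
Let $\alpha_n$ be the supremum of the operator norms of $T_n\cdots T_1$ with respect to $\tn{\cdot}$, and let $\alpha_0=1$. The supremum is taken over $m$, the times $s_j$, the admissible $R,\eps,\beta$, and all Hamiltonians and pairs of sections with the given $\lambda,M,d$. Thus the sequence $\alpha_n$ depends only on $\lambda,M,d$. It is enough to show that $\limsup\alpha_n^{1/n}\le r$.

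Let $\tn{w_0}\le1$, $b_j=b(s_j)$ and $w_j=T_jw_{j-1}$.

\emph{Step 1: the derivatives.} Put $N_j=\nabla(b_jw_{j-1})$. Then $\nabla w_j=K_mN_j$, and by~\eqref{eq:Leib}
\[
N_1=b_1\nabla w_0+\Gamma_1(w_0)\ ,\qquad N_{j+1}=b_{j+1}K_mN_j+\Gamma_{j+1}(w_j)\ .
\]
Write $N_j=N_j^0+N_j^1$ with $N_j^0=b_jK_m\cdots b_2K_mb_1\nabla w_0$. By~\eqref{eq:Kw}, the operator $b_jK_m$ has norm at most $r$ after conjugation by $\theta$ or by $\theta^2$. Hence
\begin{equation}
\label{eq:N}
[\theta^2N_j^0]\le r^j\ ,\qquad[\theta N_j^1]\le C\sum_{i<j}r^{j-i}\abs{w_i}_p\ .
\end{equation}
Since $\theta\le1$, it follows that
\begin{equation}
\label{eq:LY}
[\theta^2\nabla w_n]\le Cr^n+C\sum_{i<n}r^{n-i}\abs{w_i}_p\ .
\end{equation}
By~\eqref{eq:Poin} and~\eqref{eq:Kw} we also have $\abs{w_1}_p\le C[\ev K_mN_1]\le C[\theta^2N_1]\le C$. Therefore $\alpha_1\le C$ and $\alpha_n\le C^n$.

\emph{Step 2: a bound which depends on $m$.} Fix $x_0$, take $\rho$ from Lemma~\ref{lem:exp}, and consider the random variables $z_j=\norm{\rho w_j}_{\cL}$. We have $\norm{\rho K_mb_jw_{j-1}}_{\cL}\le rz_{j-1}$. The operator $P$ is an orthogonal projection in $L^2$ of the noise and commutes with $\rho$. Thus
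\[
\norm{z_j}_{L^2}\le r\norm{z_{j-1}}_{L^2}\ ,\qquad\norm{z_j}_{L^p}\le r\norm{z_{j-1}}_{L^p}+r\norm{z_{j-1}}_{L^2}\ ,
\]
and so $\norm{z_j}_{L^p}\le(j+1)r^j\norm{z_0}_{L^p}$. The second part of Lemma~\ref{lem:exp} gives, for $n\ge1$,
\[
\norm{(w_n)_{x_0}(0)}_{L^p}\le Cm^{-1}n\,r^n\norm{z_0}_{L^p}\ .
\]
By condition 1, the sum of $\int\rho(x,\tau)^2\dd\tau$ over $x$, or over $x_0$, is at most $Cm^{-d-1}$. H\"older's inequality and stationarity then yield
\[
\sum_{x_0}\E z_0^p\le(Cm^{-d-1})^{p/2}\abs{w_0}_p^p\ .
\]
Hence $\abs{w_n}_p\le Cn\,m^{-\sigma}r^n$ with $\sigma=(d+3)/2$. Inserting this in~\eqref{eq:LY}, we obtain
\begin{equation}
\label{eq:massive}
\tn{w_n}\le C(n+1)^2m^{-\sigma}r^n\ .
\end{equation}

\emph{Step 3: comparison with a larger mass.} Let $m<\bar m\le1$, $\bar T_j=PK_{\bar m}b_j$ and $L=K_m-K_{\bar m}$. Then
\[
w_n=\bar T_n\cdots\bar T_1w_0+\sum_{j=1}^n\bar T_n\cdots\bar T_{j+1}v_j\ ,\qquad v_j:=PLb_jw_{j-1}\ .
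\]
Since $\nabla v_j=LN_j$, inequality~\eqref{eq:Poin} gives $\tn{v_j}\le C[\ev LN_j]+[\theta^2LN_j]$. We use~\eqref{eq:Kw} for the part $N_j^0$ and~\eqref{eq:Lw} for the part $N_j^1$. With~\eqref{eq:N} this yields
\[
\tn{v_j}\le Cr^j+C\bar m^a\sum_{i<j}r^{j-i}\alpha_i\ .
\]
We have two bounds for the norm of $\bar T_n\cdots\bar T_{j+1}$. One is~\eqref{eq:massive} with the mass $\bar m$, and we use it with the first term on the right. The other is $\alpha_{n-j}$, and we use it with the second term. Consequently
\begin{equation}
\label{eq:rec}
\alpha_n\le C(n+1)^3\bar m^{-\sigma}r^n+C\bar m^a\sum_{0\le i<j\le n}\alpha_{n-j}\,r^{j-i}\,\alpha_i\ .
\end{equation}
In taking the supremum we have used~\eqref{eq:massive} directly for the masses $m\ge\bar m$. So~\eqref{eq:rec} holds for every $\bar m\in(0,1]$.

\emph{Step 4: the growth rate.} By Step 1, $t_0=\limsup\alpha_n^{1/n}$ is finite. Suppose that $t_0>r$, and let $t>t_0$. Then $\alpha_n\le At^n$ for some $A$ and all $n$. The choice $\bar m=(r/t)^{n/(a+\sigma)}$ in~\eqref{eq:rec} gives
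\[
\alpha_n\le C(1+A^2)(n+1)^3\,(t^\sigma r^a)^{n/(a+\sigma)}\ .
\]
Thus $t_0^{a+\sigma}\le t^\sigma r^a$. Letting $t$ decrease to $t_0$, we find $t_0\le r$, a contradiction.
\end{proof}

\subsection{The boundary term}

Choose $\eta:X\to[0,1]$, equal to $1$ on $B_{R/2}$ and to $0$ outside $B_{R-1}$, with Lipschitz constant at most $4/R$. Put
\[
\delta:=\E(u-\tilde u)\ ,\quad w(s):=P\eta\,\big(u(s)-\tilde u(s)\big)\ ,\quad\psi(s):=-\int_{-\infty}^se^{s'-s}GQ'(\phi(s'))\dd s'\ .
\]
The field $\delta$ does not depend on $s$ or $\tau$. Its first component is the difference of the two thermal mean fields, and its second component is zero. We subtract the two equations~\eqref{eq:Lang} and apply $P\eta\cD$. The sources are deterministic and drop out. By~\eqref{eq:b},
\begin{equation}
\label{eq:w}
w(s)=\int_{-\infty}^se^{s'-s}PKb(s')w(s')\dd s'+\zeta_1(s)+\zeta_2(s)\ ,
\end{equation}
where
\begin{align*}
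\zeta_1(s)&=\int_{-\infty}^se^{s'-s}PKb(s')\,\eta\delta\dd s'\ ,\\
\zeta_2(s)&=P\int_{-\infty}^se^{s'-s}[\eta,K]\big(F(u)-F(\tilde u)\big)(s')\dd s'+P\eta\cD\big(\psi(s)-\tilde\psi(s)\big)\ .
\end{align*}
Lemma~\ref{lem:series} with $n=1$ gives $\tn{\zeta_1}\le C\abs\delta_p$.

We next show that $\zeta_2$ varies slowly in $\tau$. Consider
\[
S:=[\eta,\cD G]\,G^{-1/2}=[\eta,\cD]G^{1/2}+\cD G\big(D^*[D,\eta]+[D^*,\eta]D\big)G^{1/2}\ .
\]
The commutators on the right have norm at most $C/R$. At the frequency $\nu$ we have $\lVert G^{1/2}\rVert\le1/\abs\nu$. By~\eqref{eq:contr}, it follows that $\norm{\partial S}\le C/R$. Now
\[
[\eta,K]=SG^{1/2}\cD^*+\cD G[\eta,\cD^*]\ ,\qquad\eta\cD\psi=SG^{-1/2}\psi\ .
\]
The second identity holds because $\eta Q'=0$, so that $\eta G^{-1}\psi=0$. Combining these identities with the trivial bounds $\norm{[\eta,K]}\le2$ and $\norm{\eta\cD y}\le\norm{y}_{\cH}$, we get, with $\Pi:=(1-R^2\partial^2)^{-1/2}$,
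\[
\lVert\Pi^{-1}[\eta,K]\rVert\le C\ ,\qquad\lVert\Pi^{-1}\eta\cD y\rVert\le C\norm{y}_{\cH}\quad\text{if }\eta G^{-1}y=0\ .
\]
By~\eqref{eq:Lip}, $F(u)$ is $C$-Lipschitz in $\cL$. Every term of~\eqref{eq:Lang} other than $\psi$ is then $C$-Lipschitz in $\cH$, so $\psi$ is also $C$-Lipschitz in $\cH$, whatever $Q$ may be. Therefore
\[
\nabla\zeta_2=\Pi N\quad\text{with}\quad\norm{N}_{\fH\to\cL}\le C\ \text{ a.s.}
\]

On scalar functions, \eqref{eq:sum} with $y=1/R$ gives $\norm{\ev\Pi}\le(2/R)^{1/2}$. Inequality~\eqref{eq:KSS} with $q=1/a\le p$ gives $\norm{\theta^2\Pi}_{\fS_p}\le\norm{\theta^2\Pi}_{\fS_q}\le CR^{-a}$. The space $\cL$ is a direct sum of at most $CR^d$ copies of $L^2(\T)$. Using~\eqref{eq:Poin}, we conclude that
\[
\tn{\zeta_2}\le CR^{d/p-a}=CR^{-\gamma}\ .
\]

Now iterate~\eqref{eq:w}. The $n$-th term is an average, with respect to a probability measure on the times, of products of $n$ operators $PKb(s_j)$ applied to $\zeta_1+\zeta_2$. The remainder is such an average with $w$ in place of $\zeta_1+\zeta_2$. It tends to zero by Lemma~\ref{lem:series}, since $\tn{w(s)}$ is finite and independent of $s$. Summing the series, we obtain $\tn w\le C(R^{-\gamma}+\abs\delta_p)$. In particular,
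\begin{equation}
\label{eq:close}
\norm{u_x(\tau)-\tilde u_x(\tau)}_{L^2}\le C\big(R^{-\gamma}+\abs\delta_p\big)\ ,\quad x\in B_{R/2}\ .
\end{equation}

\subsection{The Weyl operators}

Let $\omega_{\beta,\eps}(f,g)$ be the thermal expectation of the Weyl operator. It is the integral of $e^{i\ip{f}{D\phi}}$ against the heat kernel between $\phi+g$ and $\phi$, divided by the partition function. We write a path between these points as a loop plus $\chi(\tau)g$, where $\chi(\tau)=\max(1-\tau,0)$ on $[0,\beta]$. The Feynman--Kac and Cameron--Martin formulas give
\begin{equation}
\label{eq:Weyl}
\omega_{\beta,\eps}(f,g)=\E\exp\big(i\ip{f}{D\phi(0)}+Y\big)\ ,
\end{equation}
where the argument of $\phi$ is now $\tau$, and
\[
Y=\ip{g}{\phi(1)-\phi(0)}-\tfrac12\abs g^2-\int_0^1\big[U_\eps(\phi+\chi g)-U_\eps(\phi)\big]\dd\tau\ .
\]
The partition function does not change when the potential is translated, so $\E\ip{g}{U_\eps'(\phi(\tau))}=0$. We use this to eliminate $J$. Since $Q$ is constant in the direction $g$,
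\begin{multline*}
U_\eps(\phi+\chi g)-U_\eps(\phi)=\chi P\ip{Dg}{V'(D\phi)}+\mathcal R_\chi(D\phi)\\
+\eps^2\chi P\ip g\phi+\tfrac12\eps^2\chi^2\abs g^2\ ,
\end{multline*}
where
\[
\mathcal R_\chi(z)=\sum_x\big[V_x(z_x+\chi(Dg)_x)-V_x(z_x)-\chi\ip{(Dg)_x}{V_x'(z_x)}\big]\ .
\]
The function $\mathcal R_\chi$ is bounded and Lipschitz, with constants $C_\ell$. It is the same for both sections and involves only the sites of $B_{\ell+1}\subset B_{R/2}$. The term $\eps^2P\ip g{\phi(\tau)}$ is $C_\ell\eps$-Lipschitz in the noise, by~\eqref{eq:Lip} and the bound $\sup_\tau\abs{y(\tau)}\le C\eps^{-1}\norm y_{\cH}$.

It follows that $\abs{\E Y}\le C_\ell$ and that $Y$ is $C_\ell$-Lipschitz. By~\eqref{eq:conc}, $\E e^{2Y}\le C_\ell$. By~\eqref{eq:close}, $\lVert Y-\tilde Y\rVert_{L^2}\le C_\ell(R^{-\gamma}+\abs\delta_p+\eps)$. We use $\lvert e^Y-e^{\tilde Y}\rvert\le\lvert Y-\tilde Y\rvert(e^Y+e^{\tilde Y})$ and the Cauchy--Schwarz inequality in~\eqref{eq:Weyl}, and obtain
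\begin{equation}
\label{eq:thermal}
\abs{\omega_{\beta,\eps}(f,g)-\tilde\omega_{\beta,\eps}(f,g)}\le C_\ell\big(R^{-\gamma}+\abs\delta_p+\eps\big)\ .
\end{equation}
We record two further bounds. The first follows from~\eqref{eq:Lip}. The second follows from the first and from $\norm{Y}_{L^2}\le C_\ell\abs g$, which is read off from the same formulas:
\begin{equation}
\label{eq:apriori}
\Var\ip f{D\phi}\le C\abs f^2\ ,\qquad\abs{\omega_{\beta,\eps}(f,g)-1}\le C_\ell\big(\abs{\E\ip f{D\phi}}+\abs f+\abs g\big)\ .
\end{equation}

It remains to remove the regularizations. A finite convex $Q$ is the increasing limit of its Moreau envelopes $\inf_y[Q(y)+n\abs{\phi-y}^2]$. They are convex, have Lipschitz gradients and do not depend on the field in $B_{R-1}$. Dominated convergence in the Feynman--Kac formula extends~\eqref{eq:thermal} and~\eqref{eq:apriori} to $Q$.

Next let $\beta\to\infty$. The thermal state tends to the ground state of $U_\eps$. This is the product of a Gaussian on $Z$ and a function $\Psi_\eps$ on $Z^\perp$. The Gaussian contributes a factor between $e^{-\eps\abs g^2/4}$ and $1$ to the expectation of the Weyl operator. On $Z^\perp$ the convex potential $U$ grows at least linearly, so its lowest eigenvalue is simple and isolated, and $\Psi$ decays exponentially. The variational principle then gives $\Psi_\eps\to\Psi$ in $L^2$ as $\eps\to0$. In these limits the mean fields converge as well, because the laws of $(D\phi)_x$ converge and have bounded variances. Thus~\eqref{eq:thermal} becomes~\eqref{eq:main}, and~\eqref{eq:apriori} holds for the vacuum of every section. \qed

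\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:tree}}

We shall use the inequality of Brascamp and Lieb~\cite{brascamp}. If $U''\ge A$ for a constant matrix $A>0$, then $\Psi^2$ is the product of $\exp(-\ip\phi{A^{1/2}\phi})$ and a log-concave function, by Pr\'ekopa's theorem and the Trotter formula. Consequently, in the measure $\Psi^2\dd\phi$,
\begin{equation}
\label{eq:BL}
\Var Y\le\tfrac12\,\E\ip{Y'}{A^{-1/2}Y'}\ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) Suppose that the mean fields converge at every site. For a fixed $R$, all but finitely many terms of the sequence are $R$-sections. Theorem~\ref{thm:main} gives
\[
\limsup_{n,n'\to\infty}\abs{\omega_n(f,g)-\omega_{n'}(f,g)}\le C_\ell R^{-\gamma}\ .
\]
As $R$ is arbitrary, the sequence converges. Interlacing two sequences shows that the limit depends only on $\mu$. A pointwise limit of states is a state, and it is regular by~\eqref{eq:apriori}.

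Conversely, suppose that the vacua converge. Fix $f$ and let $Y_n$ be the variable $\ip f{D\phi}$ in the $n$-th vacuum. Its variance is bounded, so $\lvert\E e^{itY_n}\rvert\ge1/2$ for small $t$, uniformly in $n$. If $\abs{\E Y_n}\to\infty$ along a subsequence, then the integral of $\E e^{itY_n}$ over any bounded interval tends to zero along it. The limit of $\E e^{itY_n}$ then vanishes almost everywhere, a contradiction. Hence the $Y_n$ are bounded in $L^2$. They converge in law, and so their means converge.

Let $\bar\phi$ be given. Take $\Lambda=B_{R+1}$ and $Q=0$, let $Z$ be the kernel of the rows $x\in B_R$ of $D$, and let $J\in Z^\perp$. The ground state energy $E(J)$ is differentiable, with the gradient $\int_{Z^\perp}\phi\,\Psi^2\dd\phi$. A fixed trial function translated to the point $-tJ$, with $t>0$ small, shows that $E(J)\le\mathrm{const}-t\abs J^2/2$. Therefore $E(J)-\ip J{\bar\phi}$ attains its maximum on $Z^\perp$. At the maximum the mean of $\phi$ is the projection of $\bar\phi$ onto $Z^\perp$, so the mean field equals $D\bar\phi$ on $B_R$. Letting $R\to\infty$ we see that $\mu=D\bar\phi$ occurs.

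Finally, let $\mu$ be any limit of mean fields. For each $R$, the fields on $B_{R+1}$ which solve $D\bar\phi=\mu$ on $B_R$ form a non-empty affine space, since the range of a finite matrix is closed. The restrictions of these spaces to a fixed ball decrease with $R$, and so stabilize. An element of a stabilized restriction extends to the stabilized restriction on any larger ball. This gives a solution on $X$.

(b) The ground states are even, so their mean fields vanish, and Theorem~\ref{thm:main} applies.

(c) Let $W_\Lambda$ be the compression of $W$ to $\Lambda$. It is positive definite under our assumption, and $U''\ge\lambda W_\Lambda$. For $h$ supported in $\Lambda$, the variational formula for the inverse gives $\ip h{(W_\Lambda+\nu^2)^{-1}h}\le\ip h{(W+\nu^2)^{-1}h}$. Integrating over $\nu>0$ and using~\eqref{eq:BL}, we get
\[
\E\ip h\phi^2\le\tfrac12\lambda^{-1/2}\lVert W^{-1/4}h\rVert^2\ .
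\]
A finitely supported $h$ can be approximated in the norm $\lVert W^{-1/4}\cdot\rVert$ by its spectral projections onto $[t,\infty)$, $t>0$. These have the form $D^*f$ with $f\in\ell^2$. Since $W^{-1/4}D^*$ is bounded, we may then take $f$ finitely supported. Replacing $h$ by $D^*f$ changes the expectation of the Weyl operator by at most $C\lVert W^{-1/4}(h-D^*f)\rVert$, uniformly for large $\Lambda$. So (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $A\ge32$ be a large integer, and let $X$ be the rooted tree in which every vertex has $n=A^2$ children. Choose a smooth convex function $v$ with $v=0$ on $(-\infty,0]$ and $v'=3/2$ on $[1,\infty)$. The potential is
\[
\sum_x\big[\tfrac12\phi_x^2+v(t_x)\big]\ ,\qquad t_x=\phi_x^2+A\big(q_x-\tfrac38\big)\ ,\qquad q_x=\frac1n\sum_{y\text{ child of }x}\phi_y^2\ .
\]
Divide each term $\frac12\phi_x^2$, except that of the root, equally between $x$ and its parent. The term at $x$ is then an even, uniformly convex function of the field at $x$ and at its children. Its second and third derivatives are bounded, since $v''$ has compact support. Let $(D\phi)_x$ be a large constant times the vector of these $n+1$ values. Then conditions 2 and 3 hold, and $D^*D$ is diagonal and bounded below by a positive constant.

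Consider the Dirichlet section of depth $N$. Since $U''\ge1$, inequality~\eqref{eq:BL} reads $\Var Y\le\frac12\E\abs{Y'}^2$, which says that the gap is at least $1$. It also gives
\[
s_x:=\E\phi_x^2\le\tfrac12\ ,\qquad\E\phi_x^4\le\tfrac54\ ,\qquad\Var q_x\le1/n\ .
\]
For $\Omega\in\{1,2\}$ write $\partial U/\partial\phi_x=\Omega^2\phi_x+\zeta$, and let $\mathsf a=\Omega\phi_x+\partial/\partial\phi_x$. Then $[H,\mathsf a]=-\Omega\mathsf a-\zeta$. If $E$ is the ground state energy, it follows that $(H-E+\Omega)\mathsf a\Psi=-\zeta\Psi$, and so $\norm{\mathsf a\Psi}\le\norm{\zeta\Psi}$. Since $\ip{\phi_x\Psi}{\mathsf a\Psi}=\Omega s_x-\frac12$,
\begin{equation}
\label{eq:osc}
\Big|s_x-\frac1{2\Omega}\Big|\le\norm{\zeta\Psi}\ .
\end{equation}
Now $\partial U/\partial\phi_x=\phi_x[1+2v'(t_x)+(2A/n)v'(t_y)]$, where $y$ is the parent of $x$; the last term is absent at the root. We distinguish two cases.

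If $\E q_x\le5/16$, take $\Omega=1$ and let $\mathcal B$ be the event $t_x>0$. On $\mathcal B$, either $\phi_x^2>A/32$ or $q_x>11/32$.

If $\E q_x\ge7/16$, take $\Omega=2$ and let $\mathcal B$ be the event $t_x<1$. On $\mathcal B$, $q_x<13/32$.

In both cases $\abs\zeta\le3\abs{\phi_x}(1_{\mathcal B}+1/A)$, and by Chebyshev's inequality $\mathcal B$ has probability at most $16/A+1024/A^2$. By the bound on the fourth moment, $\norm{\zeta\Psi}\le1/16$ when $A$ is large enough, independently of $N$ and $x$. So~\eqref{eq:osc} yields
\[
\E q_x\le\tfrac5{16}\ \Rightarrow\ s_x\ge\tfrac7{16}\ ,\qquad\E q_x\ge\tfrac7{16}\ \Rightarrow\ s_x\le\tfrac5{16}\ .
\]
At the depth $N$ we have $q_x=0$. By induction towards the root, $s_{\mathrm{root}}\ge7/16$ for even $N$ and $s_{\mathrm{root}}\le5/16$ for odd $N$. The fourth moments are bounded, so the laws of $\phi_{\mathrm{root}}$ are tight and do not converge. Neither do their characteristic functions.
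\end{proof}

\section{Accuracy and applicability of the approximation}
\label{sec:accuracy}

The exponent $\gamma$ depends only on the convexity ratio $\lambda$. We do not claim that it is optimal. Without a gap, however, the error cannot in general decay faster than a power. For the free massless chain of $N$ sites with periodic boundary conditions, the expectation of $\hat\pi_x^2$ is
\[
\frac1N\sum_{j=0}^{N-1}\sin\frac{\pi j}N=\frac1N\cot\frac\pi{2N}=\frac2\pi-\frac\pi{6N^2}+O(N^{-4})\ .
\]
The term with the mean fields in~\eqref{eq:main} is also necessary. Opposite forces applied to the two ends of a free chain change the mean gradient everywhere, however long the chain is.

The result is specific to zero temperature. Join two copies of $\mathbb Z^3$ by one edge and consider the free massless field on this graph, which has polynomial growth. At a fixed inverse temperature $\beta$, the variance of the gradient along that edge is a sum over the frequencies $\nu$. The terms with $\nu\neq0$ have the same limit for the Neumann and the Dirichlet conditions. The term $\nu=0$ is $1/\beta$ times the effective resistance between the ends of the edge. This resistance equals $1$ for the Neumann conditions. For the Dirichlet conditions its limit is smaller than $1$, because both copies of $\mathbb Z^3$ are transient. In our proof the temperature enters through~\eqref{eq:sum}: the low frequencies, which carry the influence of the boundary, have small weight only when $\beta$ is large.

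\section{Summary and generalization}

For the convex interactions of conditions 2 and 3, on any lattice of polynomial growth, the infinite-volume limits of ground states with convex boundary conditions are classified by their mean fields. For even potentials and boundary conditions there is exactly one limit. This defines a representation of the field operators which uses neither a symmetry of the background nor a gap. On lattices of exponential growth the limit need not exist.

The proof does not cover potentials with an unbounded second derivative, such as $\phi^4$, or growth between the polynomial and the exponential one. We have also not proved that the limit representation is irreducible.

\end{document}
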